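\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\title{On the Cost of Moving from Prefix Fairness to Window Fairness in Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group quotas in a ranking are usually imposed on its prefixes. Gorantla, Deshpande and Louis impose them on every window of $k$ consecutive ranks, and measure the harm to individuals by underranking, the largest factor by which a rank grows. Underranking is unbounded as the quotas tighten, but this already happens with prefix quotas. We ask how much of it is due to the windows.

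The answer is a factor of exactly $5/2$. For any number of groups and any lower and upper quotas, a prefix-fair ranking can be made window-fair in polynomial time so that no rank grows by more than this factor, and no smaller constant suffices. The quotas hold exactly, over a horizon set by the size of the smallest group. If an additive $O(k)$ is allowed, the optimal factor is $2$ in general, $1+1/\sqrt2$ with only lower quotas, and $e/(e-1)$ with only upper quotas. For an arbitrary input, we obtain one window-fair ranking whose underranking is within $5/2$ of the optimum at all cutoffs simultaneously.
\end{abstract}

\section{Introduction}
Long ranked lists are read in pieces. A search engine shows one page at a time, and a recruiter interviews the next few candidates after the earlier ones have left the pool. A list can be balanced from the top down and still have a page from which a group is missing. Asking for balance in every piece prevents this, but it may push deserving individuals down the list. To choose between the two requirements, a designer needs to know how far down.

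\paragraph{Prefixes and windows.}
Much of the fair ranking literature constrains the number of items from each group in the prefixes of a ranking \cite{ZBC17,CSV18,CDKS22}. Gorantla, Deshpande and Louis \cite{GDL21} instead constrain every $k$ consecutive ranks, so that fairness survives the removal of the top items. They also introduce \emph{underranking}, the largest ratio of an item's new rank to its true rank. Suppose that the most restricted group can occupy at most $\kappa$ of any $k$ consecutive ranks. They show that underranking $k/\kappa$ may be necessary. Their algorithm attains this bound for disjoint blocks of $k$ ranks, and approaches it for sliding windows with relaxed quotas.

Their hard instance places an entire group at the top, and it is just as hard under prefix quotas. It therefore does not show what the windows themselves cost. The difference between the two notions is that a prefix quota can be saved and spent later, whereas a window quota expires. One might expect the resulting loss to grow with $k/\kappa$ or with the number of groups. We show that it is bounded by an absolute constant.

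\paragraph{Our contributions.}
\begin{itemize}
\item Every prefix-fair ranking can be made exactly window-fair with underranking $5/2$, and this constant is optimal (Theorems~\ref{thm:lb1} and~\ref{thm:ub1}). As in \cite{GDL21}, fairness is guaranteed up to the point where a group might run out of items.
\item We determine the optimal factor when an additive $O(k)$ is allowed (Theorems~\ref{thm:lb2} and~\ref{thm:ub2}). It is $e/(e-1)\approx1.582$ for upper quotas, $1+1/\sqrt2\approx1.707$ for lower quotas, and $2$ for both together.
\item For an arbitrary true ranking, the same bounds hold relative to the best prefix-fair ranking. Thus a single output competes with every fair ranking at every cutoff, even if the competitor is chosen after the cutoff (Corollary~\ref{cor:cutoff}).
\end{itemize}

\paragraph{Related work.}
The closest work is \cite{GDL21}. Its guarantee depends only on the quotas, and its algorithm can have unbounded underranking on prefix-fair inputs; see the discussion after Theorem~\ref{thm:lb1}. Under prefix constraints, Celis, Straszak and Vishnoi \cite{CSV18} maximize utility, and Garc\'ia-Soriano and Bonchi \cite{GB21} optimize the outcome of the worst-off individual. Chakraborty, Das, Khan and Subramanian \cite{CDKS22} find the closest prefix-fair ranking in Kendall tau distance by nesting greedy selections, and Ando and Yokoi \cite{AY26} place such constraints in the setting of flag matroids. Our benchmark is the greedy ranking of \cite{CDKS22}. Ghosh et al.\ \cite{GDB26} reorder a stream to maximize the number of fair sliding blocks. We know of no earlier bound, independent of the quotas, on the underranking that separates prefixes from windows.

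Two ingredients have relatives in online algorithms. A group with an upper quota resembles a preemptive job that can use one machine at a time, and $e/(e-1)$ is the limiting optimal ratio for online preemptive scheduling on identical machines \cite{CVW95}. For upper quotas alone, our lower bound is essentially the geometric instance used there. The measures in our upper bounds resemble randomized strategies for online bidding \cite{CKNY08}, where functions defined by delay equations also appear \cite{DSDA26}.

\section{Preliminaries}
Write $[j]=\{1,\dots,j\}$ and $x^+=\max\{x,0\}$. There are $N$ items, named $1,\dots,N$ by their true ranks, so smaller items are \emph{better}. They are partitioned into groups $G_1,\dots,G_\ell$. Fix $k\le N$. The $q$th \emph{block} consists of the ranks $(q-1)k+1,\dots,qk$. Group $l$ has integer quotas $0\le L_l\le U_l\le k$, written $\beta_lk$ and $\alpha_lk$ in \cite{GDL21}, with $\sum_lL_l\le k\le\sum_lU_l$. Put
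\[
s=k-\sum_lL_l,\qquad A_l=U_l-L_l,\qquad \kappa=\min_l\min\{U_l,\,L_l+s\}.
\]
We assume $\kappa\ge1$, which says that every group can appear in a block that meets the quotas. There are \emph{only upper quotas} if all $L_l=0$, and \emph{only lower quotas} if all $U_l=k$.

\begin{definition}[Group fairness]
A set is \emph{$q$-fair} if it has $qk$ items, of which between $qL_l$ and $qU_l$ are in $G_l$ for each $l$. In its top $Q$ blocks, a ranking is
\begin{itemize}
\item \emph{prefix-fair} if its top $qk$ ranks hold a $q$-fair set for every $q\le Q$;\footnote{This is the notion called block-fairness in \cite{CDKS22}. It is implied by proportional quotas on all prefixes.}
\item \emph{block-fair} if each of these blocks holds a $1$-fair set;
\item \emph{window-fair} if any $k$ consecutive ranks among the top $Qk$ hold a $1$-fair set.
\end{itemize}
\end{definition}

Each property implies the one before it. A \emph{prefix-fair true ranking} is one with $k\mid N$ that is prefix-fair in all $N/k$ blocks. If the smallest group has $n$ items, we require fairness of the output in its top
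\[
Q_0=\floor{n/\max\nolimits_lU_l}
\]
blocks. This is the horizon of the block guarantee in \cite{GDL21}.

\begin{definition}[Underranking \cite{GDL21}]
Let $\pi(j)$ be the rank of item $j$ in a ranking $\pi$. The underranking of $\pi$ \emph{at cutoff $K$} is $\max_{j\le K}\pi(j)/j$. Its \emph{underranking} is the value at $K=N$.
\end{definition}

To define the benchmark, we add placeholder items $N+1,N+2,\dots$, infinitely many in each group. They will be deleted from the output.

\begin{definition}[Shortlists]
The $i$th best item of $G_l$ is a \emph{$q$-candidate} if $qL_l<i\le qU_l$. The \emph{shortlist} $S_q$ consists of the best $qL_l$ items of each $G_l$ and the best $qs$ of all the $q$-candidates. The \emph{shortlist ranking} $\sigma$ lists $S_1$, $S_2\setminus S_1$, $S_3\setminus S_2,\dots$, each in true order.
\end{definition}

Since $\sum_lA_l\ge s$, the set $S_q$ exists and is $q$-fair. It consists of the best $x_l(q):=|S_q\cap G_l|$ items of each group $l$. We set $S_0=\emptyset$. The following properties of this greedy construction (cf.\ \cite{CDKS22,AY26}) show that $\sigma$ is the best prefix-fair ranking.

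\begin{lemma}\label{lem:shortlist}
The shortlists satisfy $[q\kappa]\subseteq S_q\subseteq S_{q+1}$. If $\pi'$ is prefix-fair in its top $Q$ blocks and $t\le Qk$, then for every $j$ the top $t$ ranks of $\sigma$ contain at least as many items of $[j]$ as those of $\pi'$. In particular, $\sigma(j)=j$ for all $j\le N$ when the true ranking is prefix-fair.
\end{lemma}
\begin{proof}
Fix $j$ and let $n_l=|G_l\cap[j]|$. The number of $q$-candidates in $[j]$ is $qg(q)$, where
\[
g(q)=\sum_l\min\{A_l,(n_l/q-L_l)^+\}.
\]
Suppose $j\in G_l$. Then $j\in S_q$ if and only if either $n_l\le qL_l$, or both $n_l\le qU_l$ and $g(q)\le s$. These conditions persist as $q$ grows, so the shortlists are nested. If $j\le q\kappa$ and $n_l>qL_l$, then $n_l\le qU_l$ and $qg(q)\le j-qL_l\le qs$. Hence $[q\kappa]\subseteq S_q$.

If $F$ is $q$-fair with $f_l$ items from $G_l$, then
\[
|F\cap[j]|\le\sum_l\min\{n_l,f_l\}\le\sum_l\min\{n_l,qL_l\}+\min\{qs,qg(q)\}=|S_q\cap[j]|.
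\]
Write $t=(q-1)k+r$ with $r\in[k]$. It follows that the top $t$ ranks of $\pi'$ contain at most $\min\{|S_{q-1}\cap[j]|+r,\ |S_q\cap[j]|\}$ items of $[j]$. The top $t$ ranks of $\sigma$ contain exactly this many. For the last claim, let $\pi'$ be the true ranking and take $t=j$.
\end{proof}

\begin{corollary}\label{cor:cutoff}
Suppose $\pi(j)\le\gamma\sigma(j)$ for all $j\le N$. Let $K\le N$, and let $\pi'$ be prefix-fair in its top $Q$ blocks.
\begin{enumerate}
\item For every $t\le Qk$, the top $\floor{\gamma t}$ ranks of $\pi$ contain at least as many items of $[K]$ as the top $t$ ranks of $\pi'$.
\item If $\pi'$ places $[K]$ in its top $Q$ blocks, then the underranking of $\pi$ at cutoff $K$ is at most $\gamma$ times that of $\pi'$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is immediate from Lemma~\ref{lem:shortlist}. For part 2, let $\gamma'$ be the underranking of $\pi'$ at cutoff $K$, let $j\le K$, and put $t=\max_{i\le j}\pi'(i)$. The lemma gives $\sigma(j)\le t\le\gamma'j$.
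\end{proof}

Different cutoffs can conflict. Take $k=2$ and groups $\mathsf X,\mathsf Y$, where the only constraint is $U_{\mathsf Y}=1$. A true ranking that starts with $\mathsf{XXYY}$ is prefix-fair in its top two blocks. A window-fair ranking can show the best two items in two ranks, by starting with $\mathsf{XX}$. It can also show the best four in four ranks, by starting with $\mathsf{XYXY}$. It cannot do both.

\section{Trade-off between Underranking and Window Fairness}
We begin with the lower bounds, which hold even if the output need only be block-fair. In both constructions we make $Q_0$ as large as needed by appending $1$-fair blocks to the true ranking. This is possible because $\kappa\ge1$, and it preserves prefix fairness.

\begin{theorem}[Lower bound 1]\label{thm:lb1}
For every $k\ge30$ there are quotas for four groups and a prefix-fair true ranking such that every ranking that is block-fair in its top $Q_0$ blocks has underranking greater than $5k/(2k+3)$.
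\end{theorem}
\begin{proof}
The groups $\mathsf W,\mathsf X,\mathsf Y,\mathsf Z$ have quotas $(L,U)$ equal to $(3,6)$, $(0,3)$, $(0,1)$ and $(k-6,k-6)$. The first three blocks of the true ranking are
\[
\mathsf{WWWWWW}\,\mathsf Z^{k-6},\qquad \mathsf{XXXXXX}\,\mathsf Z^{k-6},\qquad \mathsf{YYYWWW}\,\mathsf Z^{k-6}.
\]
This is prefix-fair. Extend it so that $Q_0\ge5$, and consider a block-fair ranking with underranking at most $5/2$. Each of its first five blocks has exactly six items outside $\mathsf Z$, at least three of them in $\mathsf W$.

The best six items lie in block 1, so that block has no $\mathsf X$ or $\mathsf Y$. The best six items of $\mathsf X$ have ranks at most $\frac52(k+6)\le3k$. They therefore use all the room that $\mathsf W$ and $\mathsf Z$ leave in blocks 2 and 3. Thus the first three blocks have no $\mathsf Y$, and the first five have at most two. Some item of true rank at most $2k+3$ is then placed after rank $5k$.
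\end{proof}

The proof uses only the demands that $[t]$ appear early for $t=6$, $k+6$ and $2k+3$. Each of these sets alone fits in the top $t$ ranks of a periodic window-fair ranking, whose blocks start with $\mathsf{WWWWWW}$, $\mathsf{WWWXXX}$ or $\mathsf{XXYWWW}$ respectively. So the conclusion of part 1 of Corollary~\ref{cor:cutoff} cannot be guaranteed with $\gamma<5/2$, even against window-fair competitors. On the same instance, the algorithm of \cite{GDL21} with blocks of size $k$ fills the lower quotas first and puts item 4 at rank $k-2$.

For the remaining bounds, we attach to each class of quotas a function $h$ on $[0,1]$, a quantity $J(c)$ and a constant $c_*$. Here $c>1$ is a parameter.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|l|c|}
\hline
Quotas & $h(y)$ & $J(c)$ & $c_*$\\ \hline
only upper & $\frac1{c-y}$ & $\int_0^1h(y)\,dy=\ln\frac c{c-1}$ & $\frac e{e-1}$\\
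only lower & $\frac1c$ & $\int_0^1\frac{c-y}{c-1}h(y)\,dy=\frac12\left(\frac1c+\frac1{c-1}\right)$ & $1+\frac1{\sqrt2}$\\
general & $\frac1{c-y}$ & $\int_0^1\frac{c-y}{c-1}h(y)\,dy=\frac1{c-1}$ & $2$\\ \hline
\end{tabular}
\end{center}
In each row, $J$ is strictly decreasing and $J(c_*)=1$.

\begin{theorem}[Lower bound 2]\label{thm:lb2}
Fix one of the three classes and $\gamma<c_*$. There are $k$, $\ell$ and quotas in the class with the following property. For every constant $C$, there is a prefix-fair true ranking such that no ranking $\pi$ that is block-fair in its top $Q_0$ blocks satisfies $\pi(j)\le\gamma j+C$ for all $j$.
\end{theorem}
\begin{proof}
Choose a rational $c$ with $\max\{1,\gamma\}<c<c_*$. In the general class, require also $c>e/(e-1)$. Let $m\ge2$ be an integer, and let $T$ be a scale to be fixed last.

\emph{Checkpoints.} Put $t_i=Th(i/m)$ for $0\le i<m$, so that $ct_0=T$. In the lower and general classes, extend the sequence to $i=-1,-2,\dots$ by solving
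\begin{equation}\label{eq:rec}
ct_i=\frac1m\sum_{p=i}^{i+m-1}t_p
\end{equation}
for $t_i$. In these two classes the mean of $t_0,\dots,t_{m-1}$ is at most $T\int_0^1h<ct_0$. Hence
\[
(cm-1)t_{-1}=t_0+\dots+t_{m-2}\le t_1+\dots+t_{m-1}<(cm-1)t_0.
\]
For $i\le-2$ we have $(cm-1)(t_{i+1}-t_i)=t_{i+m}-t_{i+1}$. By downward induction, $0<t_i<t_{i+1}$ for all $i<0$.

We claim that $m$ and a first index $i_0\le0$ can be chosen so that
\begin{equation}\label{eq:big}
\frac1m\sum_{p=i_0}^{m-1}t_p>T.
\end{equation}
In the upper class take $i_0=0$. The left side then tends to $TJ(c)>T$ as $m\to\infty$. In the other classes the claim is clear if $\sum_{i<0}t_i$ diverges for some $m$. Otherwise, summing \eqref{eq:rec} over $i<0$ gives
\[
(c-1)\sum_{i<0}t_i=\sum_{p=0}^{m-1}\frac{m-1-p}{m}\,t_p .
\]
So $\frac1m\sum_{p<m}t_p$ again tends to $TJ(c)>T$, and we may truncate the series. Fix such $m$ and $i_0$. They do not depend on $T$.

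\emph{The instance.} There is one group for each $i\in\{i_0,\dots,m-1\}$. Given $s>0$, we define numbers $a_i\ge0$ and set
\[
L_i=\begin{cases}a_i/t_{i+m},&i<0,\\0,&i\ge0,\end{cases}
\qquad
z_{i,p}=\begin{cases}(a_i-L_it_p)^+,&p\ge i,\\0,&p<i.\end{cases}
\]
Choose the $a_p$ in increasing order of $p$ so that
\begin{equation}\label{eq:full}
\sum_iz_{i,p}=st_p\qquad(i_0\le p<m).
\end{equation}
This is possible because $z_{p,p}$ is a positive multiple of $a_p$, and because $\sum_{i<p}z_{i,p}\le st_{p-1}\le st_p$ for $p>i_0$. Put $k=s+\sum_iL_i$. In the upper and general classes, put $U_i=a_i/t_i\in(0,s]$ for $i\ge0$. All other upper quotas are $k$. Note that $U_{i_0}=k$ in every class.

The top $t_p$ blocks of the true ranking will contain $L_it_p+z_{i,p}$ items of group $i$. This count equals $L_it_p$ for $p<i$ and $\max\{a_i,L_it_p\}$ for $p\ge i$. The counts are thus nondecreasing in $p$. They sum to $kt_p$ by \eqref{eq:full}, and they lie in $[L_it_p,U_it_p]$. Between checkpoints, and before the first one, interpolate the counts linearly, starting from zero.

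The quotas and the slopes of this interpolation are rational multiples of $s$ that do not depend on $T$. Fix an integer $s$ that makes them all integers. Then choose an integer $T$ such that all $t_i$ and $ct_i$ are integers and $(c-\gamma)kt_{i_0}\ge C$. This gives a prefix-fair true ranking, with any order inside its blocks. Extend it so that $Q_0\ge ct_{m-1}$.

\emph{The contradiction.} Suppose that $\pi$ exists. Its top $ct_i$ blocks contain the top $t_i$ blocks of the true ranking, and hence at least $a_i$ items of group $i$. Let $L_iT+f_i$ be the number of items of group $i$ in its top $T$ blocks, so that $\sum_if_i=sT$.

For $i<0$ we have $ct_i<T$. The lower quota on the blocks after $ct_i$, together with \eqref{eq:rec}, gives
\[
f_i\ge a_i-L_ict_i=\frac1m\sum_{p=i}^{i+m-1}(a_i-L_it_p)=\frac1m\sum_pz_{i,p}.
\]
For $i\ge0$ we have $ct_i\ge T$. The upper quota on the blocks after $T$ gives
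\[
f_i\ge a_i-U_i(ct_i-T)\ge a_i\Big(1-\frac im\Big)=\frac1m\sum_pz_{i,p}.
\]
Here the second step uses $ct_i=T$ in the lower class, and $T/t_i=c-i/m$ in the other two. Summing over $i$ and using \eqref{eq:full}, we get $sT\ge\frac sm\sum_pt_p$. This contradicts \eqref{eq:big}.
\end{proof}

Both lower bounds are attained. The next two theorems allow any true ranking. For a prefix-fair one, $\sigma(j)=j$ by Lemma~\ref{lem:shortlist}.

\begin{theorem}[Trade-off 1]\label{thm:ub1}
For any quotas and any true ranking, one can compute in polynomial time a ranking $\pi$ such that
\begin{enumerate}
\item $\pi(j)\le\frac52\sigma(j)$ for every $j\le N$,
\item $\pi$ is window-fair in its top $Q_0$ blocks.
\end{enumerate}
\end{theorem}

\begin{theorem}[Trade-off 2]\label{thm:ub2}
For quotas in any of the three classes and any true ranking, one can compute in polynomial time a ranking $\pi$ such that
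\begin{enumerate}
\item the top $\ceil{c_*q}$ blocks contain $S_q\cap[N]$ for every $q$, so that $\pi(j)\le c_*\sigma(j)+3k$ for every $j\le N$,
\item $\pi$ is window-fair in its top $Q_0$ blocks.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A true ranking, quotas, and strictly increasing integer deadlines $d(q)\ge q$.}
Set $Q:=\max\{3,\ceil{N/\kappa}\}$ and $D:=d(Q)$, and compute $S_1,\dots,S_Q$.\;
By maximum flow, find integers $v_{p,l}\in[L_l,U_l]$ for $p\in[D]$ and $l\in[\ell]$, with $\sum_lv_{p,l}=k$ for all $p$ and $\sum_{p\le d(q)}v_{p,l}\ge x_l(q)$ for all $q\le Q$ and all $l$.\label{step:flow}\;
Label a $D\times k$ array with groups. Row 1 has $v_{1,l}$ labels $l$. To get row $p+1$, copy row $p$, erase $(v_{p,l}-v_{p+1,l})^+$ labels $l$ for each $l$, and fill the erased cells with $(v_{p+1,l}-v_{p,l})^+$ labels $l$ for each $l$.\label{step:array}\;
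Reading row by row, put the $i$th best item of $G_l$ in the $i$th cell labelled $l$.\;
Permute the columns as in the proof of Theorem~\ref{thm:ub1}. (Skip this step for Theorem~\ref{thm:ub2}.)\label{step:perm}\;
Output the items row by row, omitting placeholders.\;
\caption{From shortlists to windows}\label{alg}
\end{algorithm}

\paragraph{Overview of Algorithm~\ref{alg} and proof outline.}
The algorithm shows the shortlist $S_q$ by block $d(q)$. It first decides how many items of each group go into each block. It then aligns the blocks so that all windows are fair under any permutation of the columns (Lemma~\ref{lem:array}). This freedom removes the additive term in Theorem~\ref{thm:ub1}.

The main difficulty is the feasibility of Step~\ref{step:flow}. Beyond the lower quotas, the first $T$ blocks have $sT$ free ranks. The demands of different groups on these ranks come from different shortlists, so the fairness of one shortlist does not bound their sum. We bound all the demands by a common weighted sum over shortlists, which we call a certificate (Lemma~\ref{lem:flow}). Lemmas~\ref{lem:asym} and~\ref{lem:abs} construct the certificates.

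\subsection{Proof of Theorem~\ref{thm:ub1} and Theorem~\ref{thm:ub2}}

\begin{lemma}\label{lem:array}
Suppose that Step~\ref{step:flow} succeeds. For any permutation in Step~\ref{step:perm}, the first $d(q)$ rows contain $S_q$ for all $q\le Q$, and the output is a ranking of $[N]$ that is window-fair in its top $Q_0$ blocks.
\end{lemma}
\begin{proof}
The first $d(q)$ rows have at least $x_l(q)$ labels $l$, so they contain $S_q$. In particular, the array contains $S_Q\supseteq[N]$. We have $Q_0\le N/\kappa\le D$, and the first $Q_0$ rows have at most $Q_0U_l\le n$ labels $l$. These rows therefore contain no placeholder.

Any $k$ consecutive cells form a row, or meet each column once, in row $p$ or row $p+1$ for some $p$. In the latter case, their labels arise from row $p$ by making some of the changes of Step~\ref{step:array}. Among those changes, a given label is either only erased or only inserted. Its count thus lies between $v_{p,l}$ and $v_{p+1,l}$, and so in $[L_l,U_l]$.
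\end{proof}

For deadlines $d$ and an integer $T\ge0$, write
\[
\Delta_q=d(q)-q,\qquad w_q=\min\{1,(T-\Delta_q)^+/q\}.
\]
Then $w_q=1$ exactly when $d(q)\le T$, and in all cases
\begin{equation}\label{eq:w}
(1-w_q)q\le(d(q)-T)^+.
\end{equation}

\begin{definition}[Certificate]
A \emph{certificate} for $(d,T)$ is a nonnegative measure $\mu$ on $[0,\infty)$ whose \emph{cost} $\int\tau\,d\mu(\tau)$ is at most $T$, and such that for every integer $q\ge1$ there is a measure $0\le\nu_q\le\mu$ satisfying
\begin{enumerate}
\item[(i)] $\nu_q$ is supported on $[q,\infty)$ and has total mass $w_q$,
\item[(ii)] $\int(\tau-q)\,d\nu_q(\tau)\le\Delta_q$.
\end{enumerate}
In the class with only upper quotas, (ii) is waived. In the class with only lower quotas, $\nu_q$ is required only when $d(q)\le T$.
\end{definition}

The zero measure is a certificate for $T=0$.

\begin{lemma}\label{lem:flow}
If $(d,T)$ has a certificate for every integer $T\ge1$, then Step~\ref{step:flow} succeeds.
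\end{lemma}
\begin{proof}
Extend $x_l$ to a nondecreasing function on $[0,\infty)$ by linear interpolation, and let $z_l(\tau)=x_l(\tau)-L_l\tau$. Since the shortlists are fair and nested,
\[
0\le z_l(\tau)\le A_l\tau,\qquad\sum_lz_l(\tau)=s\tau,\qquad z_l(\tau)\ge z_l(q)-L_l(\tau-q)\quad\text{for }\tau\ge q.
\]
Let $\mu$ be a certificate for $(d,T)$. Whenever $\nu_q$ is required, (i), (ii) and \eqref{eq:w} give
\begin{align}
\int z_l\,d\mu\ \ge\ \int z_l\,d\nu_q&\ \ge\ w_qz_l(q)-L_l\Delta_q\notag\\
&\ \ge\ x_l(q)-L_ld(q)-A_l(d(q)-T)^+.\label{eq:key}
\end{align}
Condition (ii) is not used if $L_l=0$.

For $0\le p\le D$, let $r_l(p)$ be the maximum of $0$ and the numbers $x_l(q)-L_ld(q)$ with $d(q)\le p$. For each $p\in[D]$, give group $l$ exactly $r_l(p)-r_l(p-1)$ \emph{tokens} due at block $p$. Form a network with the following arcs:
\begin{itemize}
\item from the source to each token, with capacity $1$;
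\item from each token of group $l$ to the nodes $(l,p)$ with $p$ at most its due block, with infinite capacity;
\item from $(l,p)$ to a node for block $p$, with capacity $A_l$;
\item from each block to the sink, with capacity $s$.
\end{itemize}
In the class with only lower quotas we have $A_l\ge s$. There we make the arcs of the third kind infinite, which does not change the feasible flows.

Consider a finite cut with $T$ blocks on its source side, and let $\mu$ be a certificate for $(d,T)$. Let $R_l$ be the number of tokens of group $l$ on the source side, and let $C_l$ be the total capacity of the cut arcs that leave nodes $(l,p)$. Suppose $R_l>0$. The function $r_l$ increases at the latest due block of these tokens. That block is therefore $d(q)$ for some $q$ with
\[
R_l\le r_l(d(q))=x_l(q)-L_ld(q).
\]
All nodes $(l,p)$ with $p\le d(q)$ are on the source side, so at least $d(q)-T$ of their outgoing arcs are cut. Hence $C_l\ge A_l(d(q)-T)^+$. In the lower class, finiteness of the cut also forces $d(q)\le T$. So \eqref{eq:key} applies and gives $R_l-C_l\le\int z_l\,d\mu$. This inequality is trivial if $R_l=0$. Summing over $l$,
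\[
\sum_lR_l\le\sum_lC_l+s\int\tau\,d\mu\le\sum_lC_l+sT.
\]
Each token on the sink side adds one more unit to the cut. Thus every cut has capacity at least the number of tokens, and some integral flow routes all the tokens.

Let $v_{p,l}$ be $L_l$ plus the flow through $(l,p)$. Then $v_{p,l}\le U_l$, $\sum_lv_{p,l}\le k$, and
\[
\sum_{p\le d(q)}v_{p,l}\ge L_ld(q)+r_l(d(q))\ge x_l(q).
\]
Since $\sum_lU_l\ge k$, we can raise entries within their quotas until $\sum_lv_{p,l}=k$ for each $p$.
\end{proof}

\begin{lemma}\label{lem:asym}
In each class, the deadlines $d(q)=\ceil{c_*q}$ have a certificate for every integer $T\ge1$.
\end{lemma}
\begin{proof}
Let $c=c_*$ and $B(y)=Th(y)$ on $[0,1]$. In the upper and general classes, the set $\{y\in[0,1]:B(y)\ge q\}$ has length
\begin{equation}\label{eq:tail}
\min\{1,(T/q-c+1)^+\}\ge w_q,
\end{equation}
because $\Delta_q\ge(c-1)q$. In the upper class, let $\mu$ be the image of Lebesgue measure on $[0,1]$ under $B$. Its cost is $TJ(c)=T$, and \eqref{eq:tail} provides (i).

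In the other two classes, extend $B$ to $(-\infty,1]$ by the continuous form of \eqref{eq:rec}:
\begin{equation}\label{eq:delay}
cB(y)=I(y):=\int_y^{y+1}B\qquad(y<0).
\end{equation}
With the values on $[0,1]$ held fixed, the map $B\mapsto I/c$ acts on the nonnegative functions in $L^1(-\infty,0)$. By Fubini's theorem it is a contraction with factor $1/c$. So \eqref{eq:delay} has a nonnegative integrable solution, which we may take to satisfy it at every $y<0$. The function $I$ is continuous on $(-\infty,0]$. Integrating \eqref{eq:delay} gives
\[
c\int_{-\infty}^0B=\int_{-\infty}^0B+\int_0^1(1-y)B(y)\,dy.
\]
Let $\mu$ be the image of Lebesgue measure on $(-\infty,1]$ under $B$. Its cost is
\[
\int_{-\infty}^1B=\int_0^1\frac{c-y}{c-1}B(y)\,dy=TJ(c)=T.
\]

Suppose $d(q)\le T$. Then $w_q=1$, and $B\ge T/c\ge q$ on $[0,1]$. The set $\{y<0:B(y)<q\}$ is nonempty since $B$ is integrable. Let $y_q\le0$ be its supremum. Then $B\ge q$ on $(y_q,1]$, and $I(y_q)\le cq\le d(q)$ by continuity. The image of Lebesgue measure on $(y_q,y_q+1]$ therefore satisfies (i) and (ii).

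The case $d(q)>T$ is needed only in the general class, where $c=2$. Choose $\nu_q$ by \eqref{eq:tail}. On its support we have $\tau\le B(1)=T<2q$. So $\tau-q<q=\Delta_q$, and (ii) holds.
\end{proof}

For Theorem~\ref{thm:ub1} we use the deadlines
\begin{equation}\label{eq:d}
d(1)=1,\quad d(2)=3,\quad d(3)=6,\qquad d(q)=\floor{5(q-1)/2}\quad(q\ge4).
\end{equation}
Their delays $\Delta_q$ are $0,1,3,3,5,6,8,9,\dots$. For all $q$ we have $\Delta_q\ge\frac32q-3$ and $1\le d(q+1)-d(q)\le3$.

\begin{lemma}\label{lem:abs}
In the general class, the deadlines \eqref{eq:d} have a certificate for every integer $T\ge1$.
\end{lemma}
\begin{proof}
Let $\delta_\tau$ denote the unit mass at $\tau$.

\textbf{Case 1:} $T\le8$. The table lists the nonzero $w_q$ and a measure $\mu$ of cost $T$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
$T$ & $w_1,w_2,\dots$ & $\mu$\\ \hline
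1 & $1$ & $\delta_1$\\
2 & $1,\frac12$ & $\delta_1+\frac12\delta_2$\\
3 & $1,1$ & $\delta_1+\delta_2$\\
4 & $1,1,\frac13,\frac14$ & $\delta_1+\frac12\delta_2+\frac12\delta_4$\\
5 & $1,1,\frac23,\frac12$ & $\delta_1+\frac12\delta_2+\frac34\delta_4$\\
6 & $1,1,1,\frac34,\frac15$ & $\delta_1+\frac12\delta_2+\frac15\delta_3+\frac35\delta_4+\frac15\delta_5$\\
7 & $1,1,1,1,\frac25,\frac16$ & $\delta_1+\frac12\delta_2+\frac12\delta_4+\frac12\delta_6$\\
8 & $1,1,1,1,\frac35,\frac13$ & $\delta_1+\frac12\delta_2+\frac12\delta_4+\frac23\delta_6$\\ \hline
\end{tabular}
\end{center}
In each row $\mu([q,\infty))\ge w_q$. Let $\nu_q$ be the leftmost mass $w_q$ of $\mu$ on $[q,\infty)$. The integral in (ii) is $0$ for $q=1$ and at most $1$ for $q=2$. For $q\ge3$ it is at most $3\le\Delta_q$, since $\tau\le6$.

\textbf{Case 2:} $T\ge9$. Let $\rho$ be the distribution of $(T+3)/(\frac52-y)$ for $y$ uniform on $[0,1]$. It is supported on $[\tau_0,\frac53\tau_0]$, where $\tau_0=\frac25(T+3)>4$. Since $\ln\frac53<0.511$ and $T\ge9$, its mean satisfies
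\[
(T+3)\ln\tfrac53\le M:=1+\tfrac47T.
\]
Let $u$ be the largest index with $d(u)\le M$. As $6<M\le T$ and $d(u)\ge\frac52u-3$, we have $3\le u\le\tau_0$.

First let $q>u$. We have
\[
\rho([q,\infty))=\min\Big\{1,\Big(\frac{T+3}q-\frac32\Big)^+\Big\}\ge w_q,
\]
so some $\nu_q\le\rho$ satisfies (i). If $q\le\tau_0$, the integral in (ii) is at most $\int(\tau-q)\,d\rho\le M-q<\Delta_q$. If $q>\tau_0$, then $\tau-q\le\frac23q\le\frac32q-3\le\Delta_q$ on the support of $\rho$. So (ii) holds in both cases.

Next, for $q=u,u-1,\dots,1$, define
\[
\nu_q=\lambda_q\delta_q+(1-\lambda_q)\rho_q,\qquad\lambda_q=\frac{M_q-d(q)}{M_q-q}\in[0,1],
\]
where $(\rho_u,M_u)=(\rho,M)$, and $(\rho_q,M_q)=(\nu_{q+1},d(q+1))$ for $q<u$. By induction, $\nu_q$ is a probability measure on $[q,\infty)$ with mean at most $\lambda_qq+(1-\lambda_q)M_q=d(q)$. This gives (i) and (ii). All the $\nu_q$ are dominated by
\[
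\mu=\rho+\sum_{q\le u}\lambda_q\delta_q.
\]

It remains to bound the cost. We have $\lambda_1+2\lambda_2=\frac52$. For $3\le q<u$, the inequality $d(q+1)-q\ge\frac32q-\frac12\ge\frac43q$ gives $q\lambda_q\le\frac34(d(q+1)-d(q))$. For the last term, put $\theta=M-d(u)\in[0,3)$. Then
\[
u\lambda_u=\frac{u\theta}{\Delta_u+\theta}\le\frac{4\theta}{3+\theta}\le\frac{3\theta+1}4.
\]
The first inequality follows from $(u-4)\theta\le4\Delta_u-3u$. This is clear for $u=3$, and for $u\ge4$ it holds because $4\Delta_u-3u\ge3(u-4)$. The second inequality is equivalent to $(\theta-1)^2\ge0$. The cost of $\mu$ is therefore at most
\[
M+\frac52+\frac34(d(u)-6)+\frac{3\theta+1}4=\frac74(M-1)=T.\qedhere
\]
\end{proof}

For both choices of deadlines we have $D=O(N)$, so Algorithm~\ref{alg} runs in polynomial time. Omitting placeholders never increases a rank, so it suffices to bound positions in the array.

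\begin{proof}[Proof of Theorem~\ref{thm:ub1}]
Use the deadlines \eqref{eq:d}. By Lemmas~\ref{lem:abs}, \ref{lem:flow} and~\ref{lem:array}, part 2 holds for any order of the columns. Moreover, an item $j\in S_Q$ with $\sigma(j)=(q-1)k+r$ and $r\in[k]$ lies in the first $d(q)$ rows. If $q\ge4$, its position is at most $d(q)k\le\frac52(q-1)k<\frac52\sigma(j)$.

If $q\le3$, give the item the \emph{limit}
\[
\tfrac52\sigma(j)-(d(q)-1)k=\begin{cases}\frac52r,&q\in\{1,3\},\\[2pt] \frac12k+\frac52r,&q=2.\end{cases}
\]
Part 1 holds if the column index of each such item is at most its limit. Give each column the least limit of its items, or $\infty$ if it has none, and sort the columns by increasing limit.

Let $m\in[k]$, and count the items with limit below $m$. There are fewer than $\frac25m$ for each of $q=1$ and $q=3$. For $q=2$ there are at most $\frac25(m-\frac k2)^+\le\frac15m$. So fewer than $m$ columns have limit below $m$. The $m$th column thus has limit at least $m$, as required.
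\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub2}]
Use $d(q)=\ceil{c_*q}$ and apply Lemmas~\ref{lem:asym}, \ref{lem:flow} and~\ref{lem:array}. Item $j$ belongs to $S_q$ for $q=\ceil{\sigma(j)/k}$. Hence $\pi(j)\le k\ceil{c_*q}\le c_*\sigma(j)+(c_*+1)k\le c_*\sigma(j)+3k$.
\end{proof}

\section{Conclusion}
Tight quotas can force large underranking, but all except a factor of $5/2$ of it is already forced by the prefixes. Far down the list, the extra factor due to windows is $2$, $1+1/\sqrt2$ or $e/(e-1)$, according to the kind of quota. All four constants are the same for disjoint blocks as for sliding windows.

These results are worst-case statements, and we have not evaluated the algorithm on data. On inputs that need underranking close to $k/\kappa$ even for prefix fairness, the bound of \cite{GDL21} for blocks is better than ours by a constant factor. Theorem~\ref{thm:lb2} uses a growing number of groups, so smaller constants may hold for a fixed number. We also leave open the best purely multiplicative factors for one-sided quotas, and the case of overlapping groups.

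\end{document}
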